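\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,graphicx,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=red]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\Am}{A_{\max}}
\newcommand{\LA}{L_{\widehat A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\spn}{\operatorname{span}}

\title{The Optimal Nash Regret Rate for Decentralized Learning in Markov
$\alpha$-Potential Games: A Fully Online Algorithm and a Matching Lower Bound}
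\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider players who learn a Nash equilibrium (NE) of a discounted Markov
$\alpha$-potential game from one trajectory. They do not communicate, they see one
scalar sample per step, and they revise their policies only at the current state.
Etesami bounded the time-averaged NE gap (NE regret) in this model by
$\widetilde O(T^{-2/15})$, and later by $\widetilde O(T^{-1/5})$, plus residual
terms caused by the potential error $\alpha$, the oracle bias $\LA$, and the
transition sensitivity $\delta_P$. We give an algorithm whose NE regret is
$\widetilde O(T^{-1/3})+O(\alpha+\LA)$ with high probability, with polynomial
constants and no residual term in $\delta_P$. Each player stores its evidence in
bounded buffers and makes a large policy change, at random, only when a buffer
overflows. A variant needs no estimation oracle and attains
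$\widetilde O(T^{-1/3})+O(\alpha)$ from realized costs alone. We also prove that
$1/3$ is the best exponent for bounds polynomial in the number of players. On
identical-interest games with three states, two actions per player, and
polylogarithmically many players, even a centralized learner has NE regret
$\widetilde\Omega(T^{-1/3})$.
\end{abstract}

\section{Introduction}

In a potential game~\cite{MS}, a player who lowers its own cost lowers a common
potential by the same amount. Markov potential games (MPGs)~\cite{Leonardos} carry
this property over to dynamic environments, and Markov $\alpha$-potential
games~\cite{Guo} allow it to fail by an additive error $\alpha$. When the model is
known and players take turns, repeated improvement leads to an approximate Nash
equilibrium (NE). Independent learners face a harder task. They must infer
improvements from noisy costs, and they are not told when another player has
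changed its policy.

Etesami~\cite{E1} gave the first finite-time analysis of this problem in the
\emph{fully online} model, where the system is never reset and each step supplies
one sample per player. Performance is measured by the \emph{NE regret}, the average
NE gap of the policies played in the first $T$ steps. With the size of the game and
the discount factor suppressed, \cite[Theorem~2]{E1} bounds it by
\[
\widetilde O\big(T^{-2/15}+\alpha^{2/15}+\LA^{2/3}\big)+O(\delta_P).
\]
Here $\LA$ is the bias of the samples and $\delta_P$ is the influence of one player
on the transitions. This leaves open what the correct rate in $T$ is, and whether
the regret can vanish when the players do control the state. This paper answers
both questions.

\subsection{Related Literature}

{\bf Fully online learning.} Maheshwari et al.~\cite{Maheshwari} proved asymptotic
convergence of decentralized actor--critic dynamics in MPGs. The model, the oracle,
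and the one-sample estimator that we use are those of~\cite{E1}. The strongest
result we know of in this model is the sequel~\cite{E2}. It uses a proximal update
with adaptive stepsizes to obtain NE regret $\widetilde O(T^{-1/5})$, with smaller
residual terms that still involve $\alpha$, $\LA$, and $\delta_P$. It also proves a
last-iterate bound of order $\widetilde O(T^{-1/9})$, a criterion we do not study.

\smallskip
{\bf Episodic and static bandit learning.} With resets, independent policy-gradient
methods find an $\varepsilon$-NE of an MPG from about $\varepsilon^{-6}$
\cite{Leonardos}, $\varepsilon^{-5}$ \cite{Ding}, or $\varepsilon^{-4.5}$
\cite{Mao} episodes. Frank--Wolfe methods have NE regret of order $T^{-1/6}$ in
congestion games~\cite{Cui} and $T^{-1/5}$ in potential games and MPGs~\cite{Dong}.
Song, Mei, and Bai~\cite{Song} obtain sample complexity
$\widetilde O(\varepsilon^{-3})$ by having the players take turns. Their guarantee
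concerns the output policy and does not charge for the policies played while
exploring. Their lower bound is of order $\varepsilon^{-2}$.
Table~\ref{tab} lists the closest results.

\smallskip
{\bf Origins of the techniques.} Our exploration bonus is that of
Exp3.P~\cite{Auer}, and log barriers were used for policy optimization
in~\cite{Agarwal,Zhang}. Our buffer is a bounded, randomized form of Page's
cumulative-sum test~\cite{Page}, analyzed with exponential martingales as
in~\cite{Kingman}. Keeping a strategy until a test rejects it, and revising with
inertia, are ideas from \cite{FY,AY}, where play is organized into long test
periods. The lower bound hides a path in a potential and surrounds it with a return
flow, as do Hub\'a\v cek and Yogev~\cite{HY} and Babichenko and
Rubinstein~\cite{BR}. Using noise to slow progress along a chain follows Arjevani
et al.~\cite{Arjevani}, whose instances have dimension polynomial in
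$1/\varepsilon$.

\begin{table}[t]
\centering
\caption{Closest results. Logarithms and polynomial factors in the game parameters
are omitted.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\resizebox{\textwidth}{!}{%
\begin{tabular}{lcccc}
\hline
Work & Game class & Protocol & Guarantee & Residual terms in\\ \hline
Song et al.~\cite{Song} & MPG & resets, turn-taking & $\varepsilon^{-3}$ episodes & --\\
Dong et al.~\cite{Dong} & MPG & resets & regret $T^{-1/5}$ & --\\
Etesami~\cite{E1} & $\alpha$-potential & fully online, oracle & regret $T^{-2/15}$ & $\alpha,\LA,\delta_P$\\
Etesami~\cite{E2} & $\alpha$-potential & fully online, oracle & regret $T^{-1/5}$ & $\alpha,\LA,\delta_P$\\ \hline
Theorem~\ref{thm:main} & $\alpha$-potential & fully online, oracle & regret $T^{-1/3}$ & $\alpha,\LA$\\
Theorem~\ref{thm:cost} & $\alpha$-potential & one trajectory, realized costs & regret $T^{-1/3}$ & $\alpha$\\
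Theorem~\ref{thm:lower} & identical interest & any learner & regret $\ge T^{-1/3}$ & --\\ \hline
\end{tabular}}
\end{table}

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A faster rate with no transition residual.} Theorem~\ref{thm:main}
gives NE regret $\widetilde O(T^{-1/3})+O(\alpha+\LA)$ under the assumptions
of~\cite{E1}. All players run the same rule, without turns or shared randomness. A
second tuning keeps a residual in $\delta_P$ but makes all residual terms
independent of the state space. Up to logarithms, that bound is at least as good as
\cite[Theorem~2]{E1} for all parameter values at which the latter is nontrivial.

\item \textbf{Learning without an oracle.} Theorem~\ref{thm:cost} removes $\LA$ by
building the samples from realized costs. In every exact MPG with state coverage,
the NE regret then tends to zero at rate $\widetilde O(T^{-1/3})$.

\item \textbf{A matching lower bound.} Theorem~\ref{thm:lower} shows that no bound
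polynomial in the number of players has a better exponent. It applies to mixed
policies and centralized learners, and it also shows that the power
$\varepsilon^{-3}$ in~\cite{Song} is optimal in the same sense.
\end{enumerate}

\subsection{Organization}

Sections~\ref{sec:model} and~\ref{sec:prelim} contain the model and the
deterministic tools. Section~\ref{sec:online} presents the algorithm and the main
theorem, and Section~\ref{sec:ext} treats realized costs and state-wise potentials.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl}
concludes. Three technical lemmas are proved in the appendices.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\clip(x)=\min\{x_+,1\}$. The
span of a vector is $\spn(v)=\max v-\min v$. We often use that
$|\langle p-p',v\rangle|\le\|p-p'\|_{\TV}\spn(v)$ for probability vectors $p,p'$.
A state written in place of a distribution stands for the point mass at that state.
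The norm $\|\cdot\|$ is Euclidean, and $c\ge1$ is a universal constant.

\section{General Model and Problem Formulation}\label{sec:model}

The game has $n$ players, a finite state space $\cS$, finite action sets $\cA_i$
with $\Am=\max_i|\cA_i|$, costs $c_i(s,a)\in[0,1]$, a transition kernel
$P(\cdot\mid s,a)$, and a discount factor $\gamma\in(0,1)$. A stationary profile
$\pi$ gives each player a distribution $\pi_i(s)=\pi_i(\cdot\mid s)$ at each state,
and the players randomize independently. It induces a kernel $\bar P^\pi$ on $\cS$
and the quantities
\begin{gather*}
V_i^\pi(\mu)=\E_\pi\Big[\sum_{t\ge0}\gamma^tc_i(S^t,A^t)\Bigm|S^0\sim\mu\Big],\qquad
d^\pi_\mu=(1-\gamma)\mu(I-\gamma\bar P^\pi)^{-1},\\
Q_i^\pi(s,a)=c_i(s,a)+\gamma\langle P(\cdot\mid s,a),V_i^\pi\rangle,\qquad
\bar A_i^\pi(s,a_i)=\E_{A_{-i}\sim\pi_{-i}(s)}Q_i^\pi(s,a_i,A_{-i})-V_i^\pi(s).
\end{gather*}
The marginalized advantage $\bar A_i^\pi$ satisfies
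$\langle\pi_i(s),\bar A_i^\pi(s,\cdot)\rangle=0$. The transition sensitivity
$\delta_P\in[0,1]$ is the largest value of
$\|P(\cdot\mid s,a)-P(\cdot\mid s,a')\|_{\TV}$ over states $s$ and joint actions
$a,a'$ that differ in one coordinate. We set $L_d=\gamma\delta_P/(1-\gamma)$.

\begin{assumption}[$\alpha$-potential]\label{ass:pot}
There are $\alpha\ge0$ and a function $\Psi$ such that
\[
\big|V_i^{\pi'}(\mu)-V_i^\pi(\mu)-\Psi^{\pi'}(\mu)+\Psi^\pi(\mu)\big|\le\alpha
\]
for every $\mu$, whenever $\pi$ and $\pi'$ differ only in the policy of player $i$.
\end{assumption}

\begin{assumption}[Coverage]\label{ass:cov}
Under every stationary profile and from every initial state, any given state is
visited at one of the times $1,\dots,H_{\rm cov}$ with probability at least
$p_{\min}>0$.\footnote{As in \cite{E1}, this is needed only for profiles that obey
the algorithm's lower bound on action probabilities. See also
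Remark~\ref{rem:weak}.}
\end{assumption}

Put $\kappa=H_{\rm cov}/p_{\min}$. Applying the assumption to successive windows
shows that, under a fixed profile, the expected time until the next visit to a
given state is at most $\kappa$. A window contains at most $H_{\rm cov}$ distinct
states, so summing the assumption over the target state gives
\begin{equation}\label{eq:Skappa}
|\cS|\le\kappa .
\end{equation}

\begin{definition}
The NE gap of $\pi$ is
$\Gap(\pi)=\max_{i,s}\sup_{\pi_i'}\big[V_i^\pi(s)-V_i^{(\pi_i',\pi_{-i})}(s)\big]$.
The NE regret is $\frac1T\sum_{t<T}\Gap(\pi^t)$, where $\pi^t$ is the profile from
which the actions at time $t$ are drawn.
\end{definition}

This gap is at most $1/(1-\gamma)$. It dominates the gap of~\cite{E1}, which fixes
an initial distribution.

\section{Preliminaries}\label{sec:prelim}

\subsection{Performance Difference and One-State Sensitivity}

\begin{lemma}[Performance difference \cite{KL,Agarwal}]\label{lem:pdl}
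For any profiles $\pi,\pi'$,
\[
V_i^{\pi'}(\mu)-V_i^\pi(\mu)=\frac1{1-\gamma}\sum_sd_\mu^{\pi'}(s)
\big[\E_{A\sim\pi'(s)}Q_i^\pi(s,A)-V_i^\pi(s)\big].
\]
If $\pi'_{-i}=\pi_{-i}$, the bracket equals
$\langle\pi_i'(s),\bar A_i^\pi(s,\cdot)\rangle
=\langle\pi_i'(s)-\pi_i(s),\bar A_i^\pi(s,\cdot)\rangle$.
\end{lemma}

In particular,
\begin{equation}\label{eq:gapadv}
(1-\gamma)\Gap(\pi)\le\max_{i,s,a}\big(-\bar A_i^\pi(s,a)\big).
\end{equation}
Parts (i) and (ii) of the next lemma appear in~\cite[Section~3]{E1}. The proofs of
Lemmas~\ref{lem:sens} and~\ref{lem:weights} are in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:sens}
Let $\pi,\pi'$ differ only at the state $s$, and let
$r=\sum_j\|\pi_j'(s)-\pi_j(s)\|_{\TV}$.
\begin{itemize}
\item[(i)] $\|\bar A_i^\pi(s,\cdot)\|_\infty\le\spn(\bar A_i^\pi(s,\cdot))\le1+L_d$.
\item[(ii)] $d_\mu^{\pi'}(s)\le(1+L_dr)\,d_\mu^\pi(s)$ for every $\mu$.
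\item[(iii)] If $\pi_i'=\pi_i$, then
$\|\bar A_i^{\pi'}(s,\cdot)-\bar A_i^\pi(s,\cdot)\|_\infty\le2(1+L_d)^2r$.
\end{itemize}
\end{lemma}

\subsection{Two Normalized Potentials}

We use Assumption~\ref{ass:pot} only through the following lemma. Its two parameter
sets lead to the two tunings of the algorithm.

\begin{lemma}\label{lem:weights}
Let Assumption~\ref{ass:pot} hold, and let $(D,W,\xi,\bar\alpha)$ be either
\[
\text{\rm(I)}\ \ \Big(\frac{|\cS|}{1-\gamma},\ 1,\ 0,\ (1-\gamma)\alpha\Big)
\qquad\text{or}\qquad
\text{\rm(II)}\ \ \big(1+nL_d,\ |\cS|,\ 2L_d,\ \alpha\big).
\]
There are a function $\Theta$ of the profile and weights $w^\pi(s)\in[1/D,1]$ with
$\sum_sw^\pi(s)\le W$ such that:
\begin{itemize}
\item[(i)] If $\pi,\pi'$ differ only in the policy of player $i$ at $s$, then
\[
\Theta(\pi')-\Theta(\pi)\le\bar\alpha+w^{\pi'}(s)\Big[
\langle\pi_i'(s)-\pi_i(s),\bar A_i^\pi(s,\cdot)\rangle
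+\xi\|\pi_i'(s)-\pi_i(s)\|_{\TV}\Big].
\]
\item[(ii)] In the setting of Lemma~\ref{lem:sens},
$w^{\pi'}(s)\le(1+L_dr)w^\pi(s)$.
\item[(iii)] $\sup\Theta-\inf\Theta\le nW(1+L_d+\bar\alpha)$.
\end{itemize}
\end{lemma}

\section{Fully Online Decentralized Learning with Buffered One-Sample Updates}
\label{sec:online}

\subsection{The One-Sample Oracle}

Let $\cF_t$ be the history up to and including $S^t$, and write $\E_t$ and $\PP_t$
for conditioning on it, also when $t$ is a stopping time. At time $t$, player $i$
sees $S^t=s$, draws $A_i^t\sim\pi_i^t(s)$, and receives a scalar $g_i^t$ whose law
may depend on the joint action and the whole history. It forms
\begin{equation}\label{eq:est}
\widehat A_i^t(a)=g_i^t\Big(\frac{\mathbf 1\{A_i^t=a\}}{\pi_i^t(a\mid s)}-1\Big),
\qquad a\in\cA_i .
\end{equation}

\begin{assumption}\label{ass:oracle}
For constants $B\ge1+L_d$ and $\LA\ge0$, almost surely $|g_i^t|\le B$ and
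$\|\E_t\widehat A_i^t-\bar A_i^{\pi^t}(S^t,\cdot)\|_\infty\le\LA$ for all $i$ and $t$.
\end{assumption}

The oracle of~\cite{E1} has $|g_i^t|\le1$, so it satisfies this assumption with
$B=1+L_d$.

\subsection{A Decentralized Algorithm with Buffered Promotions}

Fix a horizon $T$, one parameter set from Lemma~\ref{lem:weights}, and $\tau>0$.
Define
\begin{equation}\label{eq:params}
\epsilon=25\Am D\tau+\xi,\qquad \zeta=\frac{\Am\tau}{B},\qquad
\Lambda=\log\frac{BT}{\tau},\qquad \eta=\frac{\tau}{12\,nW\Am B^3\Lambda}.
\end{equation}
Until Theorem~\ref{thm:main} we assume that $\tau\ge\bar\alpha$ and $\epsilon\le1$.
Then $\tau,\zeta\le1/25$ and $\Lambda\ge3$. Let $e_a^\zeta$ be the distribution on
$\cA_i$ that plays $a$ with probability $1-\zeta$ and a uniform action otherwise.

Algorithm~\ref{alg} keeps a buffer in $[0,1]$ for each state and action. A buffer
tends to fill when its action is advantageous or is rarely tried. Any overflow is
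used as the probability of \emph{promoting} the action, which roughly doubles its
odds.

\begin{algorithm}[t]
\caption{Buffered Promotion for Player $i$}\label{alg}
\begin{algorithmic}[1]
\State Let $\pi_i^0(s)$ be uniform and $b_i(s,a)=0$ for all $s$ and $a$.
\For{$t=0,1,\dots,T-1$}
\State Observe $S^t=s$, set $p=\pi_i^t(s)$, play $A_i^t\sim p$, and receive $g_i^t$.
\State For each $a\in\cA_i$, compute the score, the overflow, and the new buffer:
\begin{align*}
X_i^t(a)&=\tau/p(a)-\epsilon-\LA-\widehat A_i^t(a),\\
q_i^t(a)&=\big(b_i(s,a)+\eta X_i^t(a)-1\big)_+,\qquad
b_i(s,a)\gets\clip\big(b_i(s,a)+\eta X_i^t(a)\big).
\end{align*}
\State With private randomness, select at most one action, choosing $a$ with
probability $q_i^t(a)$.
\State If $a$ is selected, promote it:
$\pi_i^{t+1}(s)=\dfrac{p+p(a)\,e_a^\zeta}{1+p(a)}$. Make no other policy change.
\EndFor
\end{algorithmic}
\end{algorithm}

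We call an execution of lines 4--6 an \emph{update} at $s$. Every policy is a
mixture of the distributions $e_a^\zeta$, so $p(a)\ge\zeta/|\cA_i|\ge\tau/B$.
From \eqref{eq:est},
\begin{equation}\label{eq:estbounds}
|\widehat A_i^t(a)|\le\frac B{p(a)},\qquad
\E_t\big[\widehat A_i^t(a)^2\big]\le\frac{B^2}{p(a)},\qquad
\sum_ap(a)|\widehat A_i^t(a)|\le2B.
\end{equation}
Since $q_i^t(a)\le\eta\,(\tau/p(a)+|\widehat A_i^t(a)|)$, it follows that
\begin{equation}\label{eq:qbounds}
q_i^t(a)\le\frac{2\eta B}{p(a)},\qquad \sum_ap(a)q_i^t(a)\le3\eta B .
\end{equation}
Hence $\sum_aq_i^t(a)\le3\eta B^2/\tau\le1/4$, and line 5 is well defined.

\subsection{Analysis of the Buffered Algorithm}

The proof has two main steps. First, each promotion lowers a regularized potential
by order $\tau$ on average, so there are $\widetilde O(1/\tau)$ promotions. Second,
a profile whose gap exceeds the target by $\Gamma$ survives for
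$\widetilde O(1/(\tau\Gamma))$ steps, so it costs $\widetilde O(1/\tau)$ whatever
$\Gamma$ is. Apart from residual terms, the cumulative gap is therefore
$\widetilde O(\tau T+\tau^{-2})$.

The difficulty is in the first step. One player's promotion can make the evidence
in another player's buffer obsolete. We show that a promotion that has become
harmful by an amount $\ell$ then occurs with probability $O(\eta/\ell)$. Its
expected harm is $O(\eta)$, uniformly in $\ell$.

\subsubsection{Phases}

Let $\sigma$ be a stopping time, and work on the event $\sigma<T$. Let $\sigma'$ be
the time immediately after the first step $t\ge\sigma$ at which some player
promotes, or $T$ if there is no such step. Then $\sigma'$ is a stopping time, and
the profile equals $\pi:=\pi^\sigma$ throughout the \emph{phase} $[\sigma,\sigma')$.
Phases are used only in the analysis, and the players do not know when they begin.

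For a triple $(i,s,a)$, write
\begin{equation}\label{eq:ell}
p=\pi_i(a\mid s),\qquad
\ell=\ell_i(s,a)=p\big(\bar A_i^\pi(s,a)+\epsilon\big)-\tau\ \le\ 2Bp .
\end{equation}
Let $N$ be the number of updates at $s$ in the phase, and let $\mathfrak q_i(s,a)$
be the sum of $q_i^t(a)$ over these updates. Its conditional mean is the expected
number of times that $i$ promotes $a$ at $s$ in the phase, so
\begin{equation}\label{eq:qone}
\E_\sigma\,\mathfrak q_i(s,a)\le1 .
\end{equation}
The next lemma sets aside the first update of the phase. This will let us reuse the
analysis in Section~\ref{sec:ext}.

\begin{lemma}\label{lem:phase}
For every triple $(i,s,a)$ the following hold.
\begin{itemize}
\item[(i)] $\E_\sigma[\sigma'-\sigma]\le\kappa\,\E_\sigma[N+1]$.
\item[(ii)] There are a filtration $(\cG_k)_{k\ge0}$ with
$\cG_0\supseteq\cF_\sigma$ and an adapted sequence $(Y_k)_{k\ge1}$ with these
properties. If $k<N$, then $Y_k$ is the score of $a$ in the $(k+1)$st update at $s$.
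The buffer left by the first update, if there is one, is $\cG_0$-measurable. With
$\bar Y_k=\E[Y_k\mid\cG_{k-1}]$, for all $k\ge1$ and $|\theta|\le p/(2B)$,
\begin{equation}\label{eq:mgf}
-\frac\ell p-2\LA\le\bar Y_k\le-\frac\ell p,\qquad
\E\big[e^{\theta Y_k}\mid\cG_{k-1}\big]\le
\exp\Big(\theta\bar Y_k+\frac{\theta^2B^2}p\Big).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) On the $\cF_t$-measurable event $\{\sigma\le t<\sigma'\}$, the next state has
law $\bar P^\pi(\cdot\mid S^t)$. Consider a stopping time $u$ in the phase. The
probability of following a given path for $j$ steps after $u$ with $\sigma'>u+j$ is
at most the probability of that path under $\bar P^\pi$. Sum over paths that avoid
$s$, and then over $j\ge0$. This shows that the expected time from $u$ to the next
visit to $s$ or to $\sigma'$, whichever is first, is at most $\kappa$. Apply this
with $u=\sigma$ and with $u$ equal to each of the $N$ update times.

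(ii) Let $t_k$ be the first visit to $s$ after the $k$th update at $s$ in the
phase, and set $t_k=\sigma'$ if the phase contains no such visit. Put
$\cG_{k-1}=\cF_{t_k}$. Let $Y_k=X_i^{t_k}(a)$ if $t_k<\sigma'$, and $Y_k=-\ell/p$
otherwise. Since $-\ell/p=\tau/p-\epsilon-\bar A_i^\pi(s,a)$, the bounds on
$\bar Y_k$ follow from Assumption~\ref{ass:oracle}. By \eqref{eq:estbounds},
$|Y_k-\bar Y_k|\le2B/p$ and the conditional variance is at most $B^2/p$. Now use
$e^x\le1+x+x^2$ for $|x|\le1$.
\end{proof}

\subsubsection{Harmful promotions}

\begin{lemma}\label{lem:harm}
If $\ell=\ell_i(s,a)>\tau$, then $\ell\cdot\E_\sigma\,\mathfrak q_i(s,a)\le12\eta B^2$,
whatever the buffers contain at time $\sigma$.
\end{lemma}

\begin{proof}
By \eqref{eq:qbounds} and \eqref{eq:ell}, the first update contributes at most
$2\eta B/p\le4\eta B^2/\ell$ to $\mathfrak q_i(s,a)$. Let $b_0$ be the buffer after
that update, or $0$ if there is none. For $1\le k\le T$ define
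\[
b_k=\clip(b_{k-1}+\eta Y_k),\qquad q_k=(b_{k-1}+\eta Y_k-1)_+ .
\]
The remaining updates contribute $\sum_{1\le k<N}q_k\le\sum_{k=1}^Tq_k$.

Take $\theta=\ell/(4B^2)\le p/(2B)$. Then \eqref{eq:mgf} gives
$\E[e^{\theta Y_k}\mid\cG_{k-1}]\le1$. Put $\beta=\theta/\eta$, so that
$\beta\ge\tau/(4B^2\eta)\ge\log T$. For every real $x$,
\[
e^{\beta\clip(x)}+\beta e^\beta(x-1)_+\le e^{\beta x}+1,
\]
as one checks separately for $x<0$, $0\le x\le1$, and $x>1$. With
$x=b_{k-1}+\eta Y_k$ this yields
\[
\E_\sigma e^{\beta b_k}+\beta e^\beta\,\E_\sigma q_k\le\E_\sigma e^{\beta b_{k-1}}+1 .
\]
Summing over $k$ gives
$\E_\sigma\sum_{k=1}^Tq_k\le(1+Te^{-\beta})/\beta\le2/\beta=8\eta B^2/\ell$.
\end{proof}

\subsubsection{Potential improvement under simultaneous promotions}

Starting from a time $t_0<T$, divide $[t_0,T)$ into consecutive phases, and let $J$
be their number.

\begin{lemma}\label{lem:count}
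$\E_{t_0}J\le nWB\Lambda/\tau$.
\end{lemma}

\begin{proof}
Consider the regularized potential
\[
\mathcal L(\pi)=\Theta(\pi)+12\tau\sum_{i,s,a}\log\frac1{\pi_i(a\mid s)} .
\]
Fix an update at state $s$ and time $t$ in a phase with profile $\pi$. Condition on
everything that precedes the selections in line 5, which are then independent
across players. Let $\lambda_j=\pi_j(a_j\mid s)/(1+\pi_j(a_j\mid s))\le1/2$ if
player $j$ promotes $a_j$, and let $\lambda_j=0$ if it does not promote. A promotion
adds $\lambda_j(e_{a_j}^\zeta-\pi_j(s))$ to $\pi_j(s)$, a change of at most
$\lambda_j$ in total variation. By \eqref{eq:qbounds}, the sum
$\lambda_{<i}=\sum_{j<i}\lambda_j$ satisfies
\begin{equation}\label{eq:others}
\E\,\lambda_{<i}\le3n\eta B\le\tau/B^2,
\end{equation}
and it is independent of the selection of player $i$.

Apply the promotions in the order of the players, obtaining profiles
$\pi=\pi^{(0)},\dots,\pi^{(n)}=\pi^{t+1}$. Suppose that $i$ promotes $a$. Let
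$p,\ell$ be as in \eqref{eq:ell}, and write $w'=w^{\pi^{(i)}}(s)$. By
Lemma~\ref{lem:sens}(i),(iii) and $\zeta B=\Am\tau$,
\[
\big\langle e_a^\zeta-\pi_i(s),\bar A_i^{\pi^{(i-1)}}(s,\cdot)\big\rangle
\le\bar A_i^\pi(s,a)+\Am\tau+2B^2\lambda_{<i}.
\]
The definitions of $\ell$ and $\epsilon$ give
$p\,(\bar A_i^\pi(s,a)+\Am\tau+\xi)\le\ell+\tau-24\Am D\tau p$. Since
$1/(2D)\le w'/(1+p)\le w'\le1$ and $\bar\alpha\le\tau$,
Lemma~\ref{lem:weights}(i) yields
\[
\Theta(\pi^{(i)})-\Theta(\pi^{(i-1)})\le
w'\ell\,\mathbf 1\{\ell>\tau\}+3\tau-12\Am\tau p+B^2\lambda_{<i}.
\]
The promotion multiplies every probability by at least $1/(1+p)$, and the
probability of $a$ by at least $(2-\zeta)/(1+p)$. The sum of logarithms in
$\mathcal L$ therefore changes by at most
$\Am\log(1+p)-\log(2-\zeta)\le\Am p-\frac12$. Hence
\[
\mathcal L(\pi^{(i)})-\mathcal L(\pi^{(i-1)})\le
w'\ell\,\mathbf 1\{\ell>\tau\}-3\tau+B^2\lambda_{<i}.
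\]
By Lemma~\ref{lem:weights}(ii), $w'\le(1+L_d(\lambda_{<i}+\frac12))w^\pi(s)$. By
\eqref{eq:others}, the mean of this bound is at most $Bw^\pi(s)$. Averaging over all
selections, the expected change of $\mathcal L$ in this update is at most
\[
\sum_{i,a}q_i^t(a)\Big[Bw^\pi(s)\,\ell_i(s,a)\mathbf 1\{\ell_i(s,a)>\tau\}-2\tau\Big].
\]

Sum over the updates in the phase. By Lemma~\ref{lem:harm}, the positive terms
contribute at most $n\Am WB\cdot12\eta B^2\le\tau$ in expectation. The expected sum
of all overflows is the expected number of promotions, which is at least
$\PP_\sigma(\sigma'<T)$. Thus
\[
\E_\sigma\big[\mathcal L(\pi^{\sigma'})-\mathcal L(\pi^\sigma)\big]
\le\tau-2\tau\,\PP_\sigma(\sigma'<T).
\]
Exactly $J-1$ phases end before $T$. Summing over phases gives
$\tau\E_{t_0}J\le2\tau+\E_{t_0}[\mathcal L(\pi^{t_0})-\mathcal L(\pi^T)]$.

It remains to bound the range of $\mathcal L$. Both parameter sets satisfy
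$|\cS|\le WD$, and $25\Am D\tau\le1$. The barrier term thus lies between $0$ and
$12\tau n|\cS|\Am\log(B/\tau)\le nW\Lambda/2$. With Lemma~\ref{lem:weights}(iii),
\[
\tau\E_{t_0}J\le2\tau+nW(B+\tau)+nW\Lambda/2\le nWB\Lambda.\qedhere
\]
\end{proof}

\subsubsection{The NE gap accumulated in one phase}

Define the excess
\[
\Gamma(\pi)=\Big(\max_{i,s,a}\big(-\bar A_i^\pi(s,a)\big)-\epsilon-2\LA\Big)_+\le B .
\]
By \eqref{eq:gapadv},
\begin{equation}\label{eq:gapGamma}
(1-\gamma)\Gap(\pi)\le\epsilon+2\LA+\Gamma(\pi).
\end{equation}

\begin{lemma}\label{lem:length}
Every phase satisfies $\Gamma(\pi^\sigma)\,\E_\sigma[\sigma'-\sigma]\le5\kappa/\eta$.
\end{lemma}

\begin{proof}
Assume $\Gamma=\Gamma(\pi^\sigma)>0$, and take a triple $(i,s,a)$ attaining the
maximum. By \eqref{eq:mgf}, $\bar Y_k\ge\Gamma+\tau/p$. Let $\theta=\tau/(4B^2)$,
which is at most $p/(2B)$ because $p\ge\tau/B$. Then
\[
\E\big[e^{\theta(\Gamma-Y_k)}\mid\cG_{k-1}\big]
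\le\exp\big((\theta^2B^2-\theta\tau)/p\big)\le1 .
\]
By the maximal inequality for nonnegative supermartingales, the variable
$Z=\sup_{j\ge0}\sum_{k=1}^j(\Gamma-Y_k)$ satisfies $\PP_\sigma(Z>x)\le e^{-\theta x}$.
Hence $\E_\sigma Z\le1/\theta\le1/\eta$.

In each update, $\eta$ times the score is at most the change in the buffer plus the
overflow. The buffer stays in $[0,1]$, so
$\eta\sum_{1\le k<N}Y_k\le1+\mathfrak q_i(s,a)$. Consequently, on every sample path,
\[
\Gamma\,(N-1)\le Z+\frac{1+\mathfrak q_i(s,a)}\eta .
\]
By \eqref{eq:qone} and $\Gamma\le B\le1/\eta$, we get
$\Gamma\,\E_\sigma[N+1]\le5/\eta$. Lemma~\ref{lem:phase}(i) completes the proof.
\end{proof}

The bound does not depend on $p$. The bonus $\tau/p$ offsets the variance $B^2/p$,
so rare exploration does not slow the rate.

\subsubsection{High-probability NE regret}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:pot}--\ref{ass:oracle} hold. Fix $T\ge1$, $\rho\in(0,1)$,
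and one of the parameter sets of Lemma~\ref{lem:weights}. Define
\[
\Lambda_T=\log\frac{3T}\rho,\qquad
\epsilon_T=\Am\Lambda_T\Big(\frac{\kappa\,n^2W^2D^2B^4}T\Big)^{1/3},\qquad
\tau=\max\Big\{\frac{\epsilon_T}{25\Am D},\ \bar\alpha\Big\}.
\]
Let all players run Algorithm~\ref{alg} with the parameters \eqref{eq:params} (if
$\epsilon>1$, they may play arbitrarily). With probability at least $1-\rho$,
\[
\frac1T\sum_{t=0}^{T-1}\Gap(\pi^t)\le\frac1{1-\gamma}\times
\begin{cases}
c\,\epsilon_T+25\Am|\cS|\,\alpha+2\LA&\text{under {\rm(I)}},\\[2pt]
c\,\epsilon_T+25\Am(1+nL_d)\,\alpha+2\LA+2L_d&\text{under {\rm(II)}}.
\end{cases}
\]
\end{theorem}

\begin{proof}
In both cases the right side equals
$(c\epsilon_T+25\Am D\bar\alpha+\xi+2\LA)/(1-\gamma)$, and
$\epsilon\le\epsilon_T+25\Am D\bar\alpha+\xi$. The claim is therefore trivial if
$\epsilon>1$. Assume $\epsilon\le1$. Summing Lemma~\ref{lem:length} over phases and
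applying Lemma~\ref{lem:count}, we obtain for every $t_0<T$
\begin{equation}\label{eq:R}
\E_{t_0}\sum_{t=t_0}^{T-1}\Gamma(\pi^t)\le\frac{5\kappa}\eta\,\E_{t_0}J
\le R:=\frac{60\,\kappa\,n^2W^2\Am B^4\Lambda^2}{\tau^2}\quad\text{almost surely.}
\end{equation}
Since $R$ is deterministic, \eqref{eq:R} also holds at stopping times.

We obtain a tail bound by the restart argument of Khas'minskii~\cite{Kh}. Let $u_k$
be the first $u\le T$ with $\sum_{t<u}\Gamma(\pi^t)\ge3Rk$, and let $u_k=\infty$ if
there is none. As $\Gamma\le B\le R$, the sum at time $u_k$ is at most $3Rk+R$. So
$u_{k+1}<\infty$ requires a further $2R$ to accumulate after $u_k$. By \eqref{eq:R}
and Markov's inequality, this has conditional probability at most $1/2$. Thus
$\PP(u_k<\infty)\le2^{-k}$, and with probability at least $1-\rho$,
\[
\sum_{t<T}\Gamma(\pi^t)\le3R\lceil\log_2(1/\rho)\rceil\le6R\Lambda_T .
\]

Finally, $\epsilon_T\le\epsilon\le1$ implies $D\le T$. From
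$\tau\ge\epsilon_T/(25\Am D)$ we get $B/\tau\le25(DT)^{1/3}$, and hence
$\Lambda\le3\Lambda_T$. The same lower bound on $\tau$ gives
$R\le60\cdot25^2\,T\epsilon_T\Lambda^2/\Lambda_T^3$. Therefore
$6R\Lambda_T/T$ is at most a universal constant times $\epsilon_T$, and
\eqref{eq:gapGamma} completes the proof.
\end{proof}

\begin{remark}[Comparison with \cite{E1}]
Our $\epsilon_T$ contains a power of $|\cS|$. The bound of~\cite{E1} displays none,
but it contains $\sqrt\kappa$, and $\kappa\ge|\cS|$ by \eqref{eq:Skappa}. To compare
the two, take $B=1+L_d$, $\mathfrak C=nB\sqrt{\kappa\Am}$, and
$x=\mathfrak C\,(T^{-1}+\alpha)^{2/15}$. Up to constants and logarithms, the bound
of \cite[Theorem~2]{E1} is at least $(x+\LA^{2/3}+L_d)/(1-\gamma)$. It is therefore
nontrivial only if $x\le1$ and $\LA\le1$. In that range, tuning {\rm(II)} and
\eqref{eq:Skappa} give
\[
\epsilon_T\le\Lambda_T\mathfrak C^2T^{-1/3}\le\Lambda_Tx^2,\qquad
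\Am(1+nL_d)\alpha\le\mathfrak C^2\alpha\le x^2,\qquad \LA\le\LA^{2/3}.
\]
So the faster rate is not paid for by a loss in some other parameter regime.
\end{remark}

\begin{remark}[Weaker visitation]\label{rem:weak}
The proof of Theorem~\ref{thm:main} uses coverage only in
Lemma~\ref{lem:phase}(i), and only for the chain $\bar P^{\pi^t}$ started at $S^t$.
Assumption~6 of~\cite{E2} asks that, almost surely, some profile generated in a
window beginning at $t$ have expected hitting time at most $H_{\rm hit}$ from $S^t$
to $s$. Algorithm~\ref{alg} leaves the profile unchanged on any such window with
positive probability, whichever states are visited. Theorem~\ref{thm:main}
therefore also holds under that assumption, with $\kappa=H_{\rm hit}+1$.
\end{remark}

\section{Guarantees under Realized Costs and State-Wise Potentials}\label{sec:ext}

\subsection{Learning without an estimation oracle}

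The immediate cost is an oracle whose bias can be as large as $L_d$. To remove this
bias, we let each player use a discounted sum of its own later costs. Put
$h=\lceil\log(3T)/(1-\gamma)\rceil$. For each state $s$ separately, the player
repeats the following cycle.
\begin{enumerate}
\item At the next visit to $s$, say at time $u$, record $A_i^u$ and begin to
accumulate $g_i^u=\sum_{j<h}\gamma^jc_i(S^{u+j},A^{u+j})$.
\item At the first visit to $s$ at a time $t\ge u+h$, execute lines 4--6 of
Algorithm~\ref{alg} with the estimator $\widehat A_i^u$ from \eqref{eq:est}.
\end{enumerate}
No other updates are made at $s$. The update times depend only on the state
sequence, so they are the same for all players. Play is never reset, and policies
at other states may change while a sum is being accumulated.

\begin{theorem}\label{thm:cost}
Let Assumptions~\ref{ass:pot} and~\ref{ass:cov} hold. Run this variant with tuning
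{\rm(I)} of Theorem~\ref{thm:main}, taking $B=1/(1-\gamma)$, $\LA=B/T$, and
$2\kappa+h$ in place of $\kappa$. With probability at least $1-\rho$,
\[
\frac1T\sum_{t=0}^{T-1}\Gap(\pi^t)\le
\frac{c\,\Am\Lambda_T}{(1-\gamma)^3}\Big(\frac{(\kappa+h)\,n^2|\cS|^2}T\Big)^{1/3}
+\frac{25\Am|\cS|\,\alpha}{1-\gamma}.
\]
\end{theorem}

\begin{proof}
We have $B\ge1+L_d$ and $0\le g_i^u\le B$. The policy at $s$ is the same at times
$u$ and $t$, so the pathwise bounds \eqref{eq:qbounds} remain valid. Apart from
these, the feedback entered Section~\ref{sec:online} only through
Lemma~\ref{lem:phase}, which we now verify.

From any time in a phase, the next update at $s$ requires at most a wait for a
visit, $h$ further steps, and a second wait for a visit. This proves part (i) with
$2\kappa+h$ in place of $\kappa$.

For part (ii), define $t_k$ and $\cG_k$ as before. If $t_k<\sigma'$, the sum for the
$(k+1)$st update begins at $t_k$. Let $V^\pi_{i,j}$ be the $j$-step discounted value
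under the profile $\pi$ of the phase. Set $t'=\min\{t_k+h,\sigma'\}\le t_{k+1}$ and
\[
\widetilde g=\sum_{t=t_k}^{t'-1}\gamma^{t-t_k}c_i(S^t,A^t)
+\gamma^{t'-t_k}V^\pi_{i,\,t_k+h-t'}(S^{t'})\ \in[0,B].
\]
Let $Y_k$ be the score computed from $\widetilde g$ and $A_i^{t_k}$. If
$t_k=\sigma'$, let $Y_k=-\ell/p$. When $k<N$ we have $t'=t_k+h$, so $\widetilde g$
is the sum that the player actually uses.

All actions at times in $[t_k,t')$ are drawn from $\pi$. By optional stopping, the
mean of $\widetilde g$ given $\cF_{t_k}$ and $A^{t_k}$ is the $h$-step truncation of
$Q_i^\pi(s,A^{t_k})$. The truncation error lies in $[0,\gamma^hB]\subseteq[0,B/T]$,
so the estimator has bias at most $\LA$. The bounds \eqref{eq:estbounds} hold with
$\widetilde g$, and \eqref{eq:mgf} follows as before.

The proof of Theorem~\ref{thm:main} now applies, and $\LA\le\epsilon_T$.
\end{proof}

\subsection{State-wise potentials and Markov congestion games}

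As in \cite[Section~6]{E1}, suppose that $\Psi$ is the discounted value of a stage
function $\Phi$ with values in $[0,R_\Phi]$, where $R_\Phi\ge1$. Suppose also that
$|g_i^t|\le1$ and that \eqref{eq:est} estimates the marginalized advantage of
$\Phi$ with bias at most $\LA$.

\begin{corollary}\label{cor}
In this setting, let Assumptions~\ref{ass:pot} and~\ref{ass:cov} hold. Run
Algorithm~\ref{alg} on the samples $g_i^t/R_\Phi$, with tuning {\rm(I)} for
potential error $0$, bias $\LA/R_\Phi$, and $B=1+L_d$. With probability at least
$1-\rho$, the NE regret is at most $\alpha+(cR_\Phi\epsilon_T+2\LA)/(1-\gamma)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the game in which every player has cost
$\Phi/R_\Phi$. By Assumption~\ref{ass:pot}, the gap in the original game is at most
$\alpha$ plus $R_\Phi$ times the gap in that game.
\end{proof}

For example, consider an independent-resource Markov congestion game~\cite{Cui,E1}.
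Suppose that an action uses at most $q_{\max}$ resources and that one more user
changes the transition law of a resource by at most $\delta$ in total variation. By
\cite[Section~7]{E1}, the Rosenthal potential and the immediate realized costs meet
the hypotheses above with $R_\Phi=n$,
$\alpha=4nq_{\max}\gamma\delta/(1-\gamma)^2$, and $\LA=(1-\gamma)\alpha$. Under
coverage, Corollary~\ref{cor} gives NE regret
\[
\widetilde O(T^{-1/3})+\frac{12\,nq_{\max}\gamma\delta}{(1-\gamma)^2},
\]
in place of the order $T^{-2/15}+\delta^{2/3}$ in \cite[Theorem~5]{E1}.

\section{A Matching Lower Bound for Identical-Interest Games}\label{sec:lower}

We construct a common payoff that rises along a hidden chain of $K\approx T^{1/3}$
cells. Within a cell, the direction of the next cell is revealed only by a slope of
order $1/K$, which takes about $K^2$ samples to detect. The main task is to rule out
approximate mixed equilibria before the end of the chain.

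\subsection{Construction of the Games}

Throughout this section $T$ is sufficiently large, and
\[
K=\lceil T^{1/3}\rceil+1,\qquad d=\lceil\log^2K\rceil,\qquad H=d(K+1),\qquad
n=(d+1)d^6 .
\]
The players form $d+1$ groups of size $d^6$. Those in the first $d$ groups have
actions $\pm2/\sqrt d$, and those in the last group have actions $0$ and $1$. The
group averages of a joint action $a$ form a point
$(y(a),z(a))\in\mathcal Y\times[0,1]$, where
$\mathcal Y=[-2/\sqrt d,2/\sqrt d]^d$ has diameter $4$.

Draw $v_0,\dots,v_{K+2}$ independently and uniformly from $\{\pm1/\sqrt d\}^d$. By
Hoeffding's inequality,
\begin{equation}\label{eq:hoeff}
\PP\big(\langle y,v_k\rangle\ge1/20\big)\le e^{-d/3200}
\qquad\text{for each fixed }y\in\mathcal Y .
\end{equation}
Likewise, the event $\mathcal O$ that $|\langle v_j,v_k\rangle|\le10^{-3}$ for all
$j\ne k$ has probability $1-o(1)$. Define centers, midpoints, and penalties by
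\[
u_j=v_j+v_{j+1},\qquad m_j=\tfrac12(u_j+u_{j+1}),\qquad
U_j(y)=\exp\big(d\,(\|y-u_j\|^2-0.7)\big).
\]
All $u_j$ and $m_j$ lie in $\mathcal Y$. On $\mathcal O$ we have
\begin{equation}\label{eq:geom}
\begin{gathered}
\|m_j-u_j\|^2=\|m_j-u_{j+1}\|^2\le0.51,\qquad
\|u_j-u_k\|^2\ge3.9\ \text{ if }|j-k|\ge2,\\
\|y-u_j\|\le0.9\ \Longrightarrow\ \langle y,v_{j+1}\rangle\ge1/20 .
\end{gathered}
\end{equation}
Let $f(y,z)$ be the maximum of the following \emph{pieces}:
\begin{align*}
F_j&=dj-\|y-m_j\|^2-U_j(y)+H(8-20z),&&0\le j\le K,\\
G_j&=-dj-\|y-m_{j-1}\|^2-U_j(y),&&1\le j\le K,\\
G_0&=H(4-z)-U_0(y),\\
G_*&=H(10z-8)-\|y-m_0\|^2 .
\end{align*}
For small $z$, the $F_j$ lead forward along the chain. For intermediate $z$, the
$G_j$ lead back to its start. The piece $G_*$ leads to the start from everywhere
else, and $G_0$ then lowers $z$.

We say that $F_j$ and $G_j$ belong to \emph{cell} $j$. For a piece $\phi$ of cell
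$j$ put $U_\phi=U_j$, and put $U_{G_*}=0$. A piece is \emph{active} at a point if
it attains the maximum there. Since $G_*\ge-9H$ and every piece satisfies
$\phi\le9H-U_\phi$, we have $|f|\le9H$. Since also $18H<e^{d/10}$,
\begin{equation}\label{eq:active}
\text{if a piece of cell $j$ is active at $(y,z)$, then }
U_j(y)\le18H\text{ and }\|y-u_j\|^2\le0.8 .
\end{equation}

Write $f(a)=f(y(a),z(a))$ and $\psi(a)=\frac12-\frac{f(a)}{36H}\in[\frac14,\frac34]$.
The game has states $s_\circ,s_0,s_1$ and discount factor $\gamma=1/2$. Every player
pays $1$ at $s_1$ and $0$ elsewhere. From $s_\circ$, the next state is $s_1$ with
probability $\psi(a)$ and $s_0$ otherwise. From $s_0$ and $s_1$, the next state is
uniform on all three states. Assumptions~\ref{ass:pot} and~\ref{ass:cov} hold with
$\alpha=0$, $H_{\rm cov}=2$, and $p_{\min}=1/4$.

Every profile has $V_i^\pi(s_1)-V_i^\pi(s_0)=1$, so
\begin{equation}\label{eq:Qlower}
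Q_i^\pi(s_\circ,a)=\gamma\psi(a)+\gamma V_i^\pi(s_0).
\end{equation}
At $s_\circ$, let the oracle give all players $\gamma$ times one fresh
Bernoulli$(\psi(A^t))$ variable. Elsewhere let it return $0$. By \eqref{eq:Qlower},
this oracle has $\LA=0$.

\subsection{No Approximate Equilibrium before the Last Cell}

The next lemma gives one ascent direction that works throughout a neighborhood. It
is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:ascent}
Assume $\mathcal O$. Let $(\bar y,\bar z)\in\mathcal Y\times[0,1]$ satisfy
$\langle\bar y,v_{K+1}\rangle<1/20$, and let
\[
\mathcal B=\{(y,z)\in\mathcal Y\times[0,1]:\ \|y-\bar y\|\le d^{-2},\
|z-\bar z|\le d^{-2}\}.
\]
There are $y^*\in\mathcal Y$, $z^*\in\{0,1\}$, and $\omega_y,\omega_z\in[0,1]$ such
that, for every $(y,z)\in\mathcal B$ and every piece $\phi$ active at $(y,z)$,
\begin{equation}\label{eq:ascent}
\omega_y\langle\nabla_y\phi(y,z),y^*-y\rangle+\omega_z(z^*-z)\,\partial_z\phi(y,z)
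\ge d^{-3}\big(1+U_\phi(y)\big).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:mixed}
Assume $\mathcal O$. If $\bar y=\E_{A\sim\pi(s_\circ)}\,y(A)$ satisfies
$\langle\bar y,v_{K+1}\rangle<1/20$, then some player can lower
$V_i^\pi(s_\circ)$ by at least $1/(216\,nd^3H)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:ascent} with $\bar z=\E_{A\sim\pi(s_\circ)}z(A)$. For a player
$i$ in group $k\le d$, let $A_i'$ be an independent action with mean $y_k^*$, and
put $\omega_i=\omega_y$. For a player in the last group, let $A_i'=z^*$ and
$\omega_i=\omega_z$. Define
\[
I(a)=\sum_i\omega_i\,\E\big[f(A_i',a_{-i})-f(a)\big].
\]
Suppose that $(y,z)=(y(a),z(a))\in\mathcal B$, and let $\phi$ be active there. Since
$f\ge\phi$ with equality at $(y,z)$, replacing $f$ by $\phi$ can only decrease
$I(a)$. Expand $\phi$ to first order. The expected displacements add up to $y^*-y$
and $z^*-z$, so the linear terms give the left side of \eqref{eq:ascent}.

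The piece is affine in $z$. Each of the $d^7$ players in the first $d$ groups moves
$y$ by at most $4d^{-13/2}$. Along such a move $U_\phi$ changes by a factor of at
most $2$, so the Hessian of $\phi$ has norm $O(d^2)(1+U_\phi(y))$. The remainders
total $O(d^{-4})(1+U_\phi(y))$, and hence $I(a)\ge d^{-3}/2$.

For all other $a$ we have $I(a)\ge-18nH$. The players randomize independently, so
Hoeffding's inequality, applied to each group, shows that
$(y(A),z(A))\notin\mathcal B$ with probability at most $2(d+1)e^{-d^2/8}$. Therefore
$\E\,I(A)\ge d^{-3}/3$, and some player can raise the mean of $f$ by $1/(3nd^3)$.
The claim follows from \eqref{eq:Qlower} and Lemma~\ref{lem:pdl}, because
$d_{s_\circ}^{\pi'}(s_\circ)\ge1-\gamma$.
\end{proof}

\subsection{The NE-Regret Lower Bound}

A \emph{learner} is any randomized rule that chooses $\pi^t$ from all past states,
joint actions, costs, and oracle samples. It may be centralized and may know the
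construction, but it is not given the vectors $v_j$.

\begin{theorem}\label{thm:lower}
For all sufficiently large $T$ there is a finite family of identical-interest Markov
games with three states, $n\le\log^{15}T$ players, two actions per player,
$\gamma=1/2$, $\kappa=8$, and an oracle with $\LA=0$ and $|g_i^t|\le1$, such that
the following holds. For every learner, some game in the family satisfies
\[
\PP\Big(\min_{t<T}\Gap(\pi^t)\ge\frac{T^{-1/3}}{\log^{23}T}\Big)\ge\frac12 .
\]
This remains true if the gap is measured only from the initial state $s_\circ$.
\end{theorem}

\begin{proof}
Divide time into blocks $l=1,\dots,K-1$ of $K^2$ steps each. These cover $[0,T)$.
Let $f_l$ be the maximum of $G_*$ and the pieces of cells $0,\dots,l-1$. Then
$|f_l|\le9H$, and $f_l$ depends only on $v_0,\dots,v_{l+1}$. The vector $v_{l+1}$
enters only through the term $\|y-m_{l-1}\|^2$, so changing it changes $f_l$ by at
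most $16$. Consider an \emph{auxiliary} experiment in which the transitions and
samples of block $l$ are generated with $f_l$ in place of $f$.

Let $E_l$ be the event that $\langle y(A^t),v_k\rangle\ge1/20$ for some $t$ in block
$l$ and some $k\ge l+1$. To bound its probability, let $\PP'$ be the law of the
auxiliary experiment through block $l$ when a fixed vector of
$\{\pm1/\sqrt d\}^d$ replaces $v_{l+1}$ in $f_l$. Under $\PP'$, the history is
independent of $(v_k)_{k\ge l+1}$. So \eqref{eq:hoeff} gives
$\PP'(E_l)\le2K^3e^{-d/3200}$.

Given the vectors, the two laws differ only in the means of at most $2K^2$ Bernoulli
variables. These means lie in $[1/4,3/4]$ and differ by at most $16/(36H)$, so each
conditional $\chi^2$-divergence is at most $2/H^2$. The likelihood ratio thus has
second moment at most $(1+2/H^2)^{2K^2}\le2$ under $\PP'$. By Cauchy--Schwarz, $E_l$
has auxiliary probability at most $(4K^3e^{-d/3200})^{1/2}$. As $d\ge\log^2K$, the
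union of the $E_l$ has probability $o(1)$.

The whole auxiliary history is independent of $v_{K+1}$. By \eqref{eq:hoeff}, with
probability $1-o(1)$ every $\pi^t$ with $t<T$ satisfies the inequality assumed in
Lemma~\ref{lem:mixed}.

Now run the true and auxiliary experiments with the same vectors and the same
underlying randomness. On $\mathcal O\setminus\bigcup_lE_l$, relations
\eqref{eq:geom} and \eqref{eq:active} show that no piece of a cell $j\ge l$ is
active at an action played in block $l$. Thus $f=f_l$ at all these actions, and the
two histories coincide. By Lemma~\ref{lem:mixed}, with probability $1-o(1)$ all
$\pi^t$ in the true experiment have gap at least
$1/(216\,nd^3H)=\Omega(T^{-1/3}\log^{-22}T)$. This probability is an average over
the vectors, so some choice of them proves the theorem.
\end{proof}

On these games, tuning (I) of Theorem~\ref{thm:main} gives NE regret $T^{-1/3}$
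times a power of $\log T$, so the two bounds match up to logarithms. In particular,
no learner can guarantee NE regret $\mathrm{poly}(n,\log T)\,T^{-\beta}$ with
$\beta>1/3$.

\begin{remark}
The proof applies unchanged to the one-state game with a common
Bernoulli$(\psi(a))$ cost. Finding an $\varepsilon$-NE of a static
identical-interest game with $\mathrm{polylog}(1/\varepsilon)$ two-action players
therefore requires $\widetilde\Omega(\varepsilon^{-3})$ noisy samples. This matches
the power of $\varepsilon$ in the upper bound of~\cite{Song}.
\end{remark}

\section{Conclusions}\label{sec:concl}

Among bounds with polynomial constants, the optimal NE regret in Markov potential
games with state coverage is $T^{-1/3}$, up to logarithms. Independent players
attain it on a single trajectory, so central coordination cannot improve the
exponent. Potential error and oracle bias add only linear terms, and the players'
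control of the transitions need not cause any residual error.

Several questions remain. We have not determined the optimal powers of $n$,
$|\cS|$, and $1/(1-\gamma)$. The lower bound lets $n$ grow slowly with $T$, so it
does not exclude faster rates with constants exponential in $n$. As in~\cite{E1},
the tuning requires upper bounds on the game parameters. Finally, we do not know
whether uncoordinated players can achieve the rate $T^{-1/3}$ for the last iterate.

\begin{thebibliography}{99}\small
\bibitem{E1} S.~R. Etesami, ``High-probability Nash regret for decentralized
learning in Markov $\alpha$-potential games: Episodic and fully online asynchronous
algorithms with applications to Markov congestion games,'' arXiv:2609.14959.
\bibitem{E2} S.~R. Etesami, ``Fully online decentralized learning in Markov
$\alpha$-potential games with high-probability Nash regret and last-iterate
guarantees,'' arXiv:2612.40623.
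\bibitem{MS} D. Monderer and L.~S. Shapley, ``Potential games,'' \emph{Games and
Economic Behavior}, 1996.
\bibitem{Leonardos} S. Leonardos, W. Overman, I. Panageas, and G. Piliouras,
``Global convergence of multi-agent policy gradient in Markov potential games,''
\emph{ICLR}, 2022.
\bibitem{Guo} X. Guo, X. Li, C. Maheshwari, S. Sastry, and M. Wu, ``Markov
$\alpha$-potential games,'' arXiv:2305.12553.
\bibitem{Maheshwari} C. Maheshwari, M. Wu, D. Pai, and S. Sastry, ``Independent and
decentralized learning in Markov potential games,'' arXiv:2205.14590.
\bibitem{Ding} D. Ding, C.-Y. Wei, K. Zhang, and M.~R. Jovanovi\'c, ``Independent
policy gradient for large-scale Markov potential games: Sharper rates, function
approximation, and game-agnostic convergence,'' \emph{ICML}, 2022.
\bibitem{Mao} W. Mao, L. Yang, K. Zhang, and T. Ba\c sar, ``On improving model-free
algorithms for decentralized multi-agent reinforcement learning,'' \emph{ICML}, 2022.
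\bibitem{Cui} Q. Cui, Z. Xiong, M. Fazel, and S.~S. Du, ``Learning in congestion
games with bandit feedback,'' \emph{NeurIPS}, 2022.
\bibitem{Dong} J. Dong, B. Wang, and Y. Yu, ``Convergence to Nash equilibrium and
no-regret guarantee in (Markov) potential games,'' \emph{AISTATS}, 2024.
\bibitem{Song} Z. Song, S. Mei, and Y. Bai, ``When can we learn general-sum Markov
games with a large number of players sample-efficiently?'' arXiv:2110.04184.
\bibitem{Auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R.~E. Schapire, ``The
nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, 2002.
\bibitem{Agarwal} A. Agarwal, S.~M. Kakade, J.~D. Lee, and G. Mahajan, ``On the
theory of policy gradient methods: Optimality, approximation, and distribution
shift,'' \emph{JMLR}, 2021.
\bibitem{Zhang} R. Zhang, J. Mei, B. Dai, D. Schuurmans, and N. Li, ``On the global
convergence rates of decentralized softmax gradient play in Markov potential
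games,'' \emph{NeurIPS}, 2022.
\bibitem{Page} E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, 1954.
\bibitem{Kingman} J.~F.~C. Kingman, ``A martingale inequality in the theory of
queues,'' \emph{Proc. Cambridge Philos. Soc.}, 1964.
\bibitem{FY} D.~P. Foster and H.~P. Young, ``Regret testing: Learning to play Nash
equilibrium without knowing you have an opponent,'' \emph{Theoretical Economics}, 2006.
\bibitem{AY} G. Arslan and S. Y\"uksel, ``Decentralized Q-learning for stochastic
teams and games,'' \emph{IEEE Trans. Automat. Control}, 2017.
\bibitem{HY} P. Hub\'a\v cek and E. Yogev, ``Hardness of continuous local search:
Query complexity and cryptographic lower bounds,'' \emph{SODA}, 2017.
\bibitem{BR} Y. Babichenko and A. Rubinstein, ``Communication complexity of Nash
equilibrium in potential games,'' arXiv:2011.06660.
\bibitem{Arjevani} Y. Arjevani, Y. Carmon, J.~C. Duchi, D.~J. Foster, N. Srebro, and
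B. Woodworth, ``Lower bounds for non-convex stochastic optimization,''
arXiv:1912.02365.
\bibitem{KL} S. Kakade and J. Langford, ``Approximately optimal approximate
reinforcement learning,'' \emph{ICML}, 2002.
\bibitem{Kh} R.~Z. Khas'minskii, ``On positive solutions of the equation
$\mathfrak Au+Vu=0$,'' \emph{Theory Probab. Appl.}, 1959.
\end{thebibliography}

\appendix

\section{Omitted Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:sens}}

\begin{proof}
Put $M=1+L_d$.

(i) Costs lie in $[0,1]$ and $\spn(V_i^\pi)\le1/(1-\gamma)$. Changing the action of
any one player therefore changes $Q_i^\pi(s,a)$ by at most $M$, which bounds the
span. The sup norm is at most the span because $\bar A_i^\pi(s,\cdot)$ has mean zero
under $\pi_i(s)$.

(ii) The resolvent identity gives
$d_\mu^{\pi'}-d_\mu^\pi=\gamma d_\mu^\pi(\bar P^{\pi'}-\bar P^\pi)(I-\gamma\bar P^{\pi'})^{-1}$.
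The two kernels differ only in row $s$. Changing one player at a time shows that
these rows are within $\delta_Pr$ in total variation. The entries of the inverse lie
in $[0,1/(1-\gamma)]$, so $d_\mu^{\pi'}(s)-d_\mu^\pi(s)\le L_dr\,d_\mu^\pi(s)$.

(iii) Write
$\bar A_i^\pi(s,a)=\E_{A\sim\pi(s)}[Q_i^\pi(s,a,A_{-i})-Q_i^\pi(s,A)]$. The
integrand lies in $[-M,M]$, so replacing the law $\pi(s)$ by $\pi'(s)$ changes the
mean by at most $2Mr$. Replacing $Q_i^\pi$ by $Q_i^{\pi'}$ changes the integrand by
at most $\gamma\delta_P\spn(V_i^{\pi'}-V_i^\pi)$. In Lemma~\ref{lem:pdl}, only the
bracket at $s$ is nonzero, and its absolute value is at most $Mr$. Its coefficient
lies in $[0,1/(1-\gamma)]$ for every initial state. Hence
$\spn(V_i^{\pi'}-V_i^\pi)\le Mr/(1-\gamma)$, and the total change is at most
$(2+L_d)Mr\le2M^2r$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}

\begin{proof}
For (I), let $\nu$ be uniform on $\cS$, and set
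$\Theta(\pi)=(1-\gamma)\Psi^\pi(\nu)$ and $w^\pi=d_\nu^\pi$. The weights sum to one
and are at least $(1-\gamma)/|\cS|$. Property (i) follows from
Assumption~\ref{ass:pot} and Lemma~\ref{lem:pdl}, and (ii) is
Lemma~\ref{lem:sens}(ii). Any two profiles are joined by $n$ unilateral changes,
each of which alters $\Theta$ by at most $1+\bar\alpha$. This gives (iii).

For (II), let $\pi[s]$ be the profile that agrees with $\pi$ at $s$ and is uniform
at all other states. Define
\[
\chi(s)=\max_\pi\frac{d_s^{\pi[s]}(s)}{1-\gamma}\ge1,\qquad
w^\pi(s)=\frac{d_s^{\pi[s]}(s)}{(1-\gamma)\chi(s)},\qquad
\Theta(\pi)=\sum_s\frac{\Psi^{\pi[s]}(s)}{\chi(s)} .
\]
Lemma~\ref{lem:sens}(ii) gives property (ii). As $r\le n$, it also gives
$1/(1+nL_d)\le w^\pi(s)\le1$. A change by player $i$ at $s$ affects only one term of
$\Theta$. By Assumption~\ref{ass:pot} and Lemma~\ref{lem:pdl},
\[
\Big|\Theta(\pi')-\Theta(\pi)-w^{\pi'}(s)
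\big\langle\pi_i'(s)-\pi_i(s),\bar A_i^{\pi[s]}(s,\cdot)\big\rangle\Big|\le\alpha .
\]
Since $\pi[s]$ and $\pi$ agree at $s$, the difference
$\bar A_i^{\pi[s]}(s,\cdot)-\bar A_i^\pi(s,\cdot)$ has span at most
$\gamma\delta_P\spn(V_i^{\pi[s]}-V_i^\pi)\le2L_d$. This proves (i). Any two profiles
are joined by $n|\cS|$ such changes. By the last display and
Lemma~\ref{lem:sens}(i), each alters $\Theta$ by at most $1+L_d+\alpha$, which
proves (iii).
\end{proof}

\section{Omitted Proof for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:ascent}}

\begin{proof}
Call a piece \emph{live} if it is active somewhere in $\mathcal B$, and call a cell
live if one of its pieces is. By \eqref{eq:active}, a live cell $j$ has
$\|\bar y-u_j\|\le\sqrt{0.8}+d^{-2}\le0.9$. By \eqref{eq:geom}, the indices of live
cells differ by at most one, and cell $K$ is not live.

\smallskip\noindent\emph{Step 1: large penalties.}
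Call cell $j$ \emph{steep} if $U_j\ge d/3$ throughout $\mathcal B$. On $\mathcal B$,
each $U_j$ varies by a factor of at most $e^{16/d}\le2$. A cell is therefore steep
as soon as $U_j\ge d-16$ at one point of $\mathcal B$. This gives four facts.
\begin{itemize}
\item[(a)] If $F_j$ is live, then cell $j+1$ is steep, because $F_j\ge F_{j+1}$
forces $U_{j+1}\ge d-16$.
\item[(b)] If $G_j$ is live and $j\ge1$, then cell $j-1$ is steep, because
$G_j\ge G_{j-1}$ forces $U_{j-1}\ge d-16$.
\item[(c)] If $G_*$ is live, then cell $0$ is steep, because $G_*\ge G_0$ forces
$U_0\ge H$.
\item[(d)] A piece $F_j$ can be active only where $z\le1/2$, because $F_j\ge G_j$
forces $H(8-20z)\ge-2H$. If some $F_j$ and $G_*$ are both live, then all cells are
steep. Indeed, then $z\le0.6$ and $G_*\le-2H$ on $\mathcal B$, while
$G_k\ge-H-U_k$ for all $k$. So $U_k\ge H$ wherever $G_*$ is active.
\end{itemize}

\noindent\emph{Step 2: moving toward a midpoint.}
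Each piece is concave in $y$, so
\[
\mathcal D_j\phi:=\langle\nabla_y\phi(y,z),m_j-y\rangle\ge\phi(m_j,z)-\phi(y,z).
\]
By \eqref{eq:geom}, $U_j(m_j)$ and $U_{j+1}(m_j)$ are at most $e^{-0.19d}$. Two
estimates on $\mathcal B$ follow.
\begin{itemize}
\item[(e)] If $\phi$ belongs to cell $j$ or $j+1$ and its own cell is steep, then
$\mathcal D_j\phi\ge U_\phi-17\ge U_\phi/2\ge d/6$.
\item[(f)] If $\phi$ contains the term $-\|y-m_j\|^2$ and one of the cells $j,j+1$
is steep, then $\mathcal D_j\phi\ge U_\phi+0.01$. Indeed, $y$ is at distance at
least $\sqrt{0.7}$ from the center of the steep cell, so
$\|y-m_j\|\ge\sqrt{0.7}-\sqrt{0.51}>0.12$.
\end{itemize}

\noindent\emph{Step 3: choice of direction.}
There are four cases. When $\omega_z=0$, the value of $z^*$ is irrelevant.

\emph{Case 1: $G_*$ is not live and $\bar z\le0.1$.} On $\mathcal B$ we have
$z\le0.15$, so $F_k>G_k$ for all $k$. Only pieces $F_k$ are live. Let $j<K$ be the
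smallest live index, and take $y^*=m_j$, $\omega_y=1$, $\omega_z=0$. By (a),
estimate (f) applies to $F_j$ and (e) applies to $F_{j+1}$.

\emph{Case 2: $G_*$ is not live and $\bar z>0.1$.} Take $z^*=0$, $\omega_z=1$, and
$\omega_y=d^{-2}$. If some $G_j$ with $j\ge1$ is live, choose the largest such $j$
and let $y^*=m_{j-1}$. Otherwise let $y^*=m_0$. The live pieces $G_k$ with $k\ge1$
have $k\in\{j-1,j\}$ and do not depend on $z$. For them, (b), (e), and (f) make the
left side of \eqref{eq:ascent} at least $d^{-2}(1+U_\phi)/100$.

Every other live piece has $\partial_z\phi\le-H$. As $z\ge0.05$, its $z$-term is at
least $H/20$. Where the piece is active, \eqref{eq:active} gives
$\|\nabla_y\phi\|\le8+8dU_\phi=O(dH)$, so its $y$-term is $O(H/d)$ in absolute
value. The sum is at least $H/40\ge(1+U_\phi)/800$.

\emph{Case 3: $G_*$ is live and $\bar z\ge0.9$.} On $\mathcal B$ we have $z\ge0.85$,
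so $G_*>0>G_k$ for $k\ge1$. By (d), only $G_*$ and $G_0$ can be live. Take
$y^*=m_0$, $\omega_y=1$, $\omega_z=0$. By (c), estimate (f) applies to $G_*$ and (e)
applies to $G_0$.

\emph{Case 4: $G_*$ is live and $\bar z<0.9$.} Take $z^*=1$, $\omega_z=40/H$, and
$\omega_y=1$. Let $j$ be the largest index of a live cell, or $0$ if there is none,
and let $y^*=m_{\max\{j-1,0\}}$. For $G_*$, the $z$-term is at least $20$ because
$1-z\ge0.05$, and the $y$-term is at least $-16$. For a live piece of a steep cell,
the $z$-term is at least $-800$, so by (e) the sum is at least
$U_\phi/2-800\ge U_\phi/4$.

Suppose finally that some live cell is not steep. By (c) and (d), $j\ge1$ and no
$F_k$ is live. Then $G_j$ is live, and cell $j-1$ is steep by (b). So $G_j$ is the
only live piece left to check. It does not depend on $z$, and (f) applies to it.

In every case \eqref{eq:ascent} holds for large $d$.
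\end{proof}

\end{document}
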